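\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mf}{\mathbf{M}}
\newcommand{\Rf}{\mathbf{R}}
\newcommand{\Zf}{\mathbf{Z}}
\newcommand{\bs}{\boldsymbol}

\title{\bf The $\ell_2$ gain of neural network feedback loops: a dichotomy for semialgebraic activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines for which activation functions the $\ell_2$ gain of a discrete-time system controlled by a neural network can be computed. We fix a continuous semialgebraic activation function with rational data and leave the disturbance unconstrained. First, if the activation function is a polynomial, the gain can be computed exactly for every polynomial plant. Second, for every other activation function in this class, no algorithm approximates the gain within any constant factor. This holds even for a linear plant, one hidden layer and a loop whose undisturbed trajectories all reach the origin in a fixed number of steps. Finally, for loops with finite memory the gain can be approximated to any precision, but in the non-polynomial case it remains undecidable whether it is at most one. Both negative results hold in fixed dimension and extend to $\tanh$, the logistic function and GELU.
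\end{abstract}

\section{Introduction}
Once a loop with a neural network controller is known to be stable, one wants to know how much it amplifies disturbances. The usual measure is the $\ell_2$ gain, for which semidefinite programming provides upper bounds \cite{korda,ebihara,noori}. The method of Korda~\cite{korda} applies to polynomial plants and to all semialgebraic activation functions. The complexity result that accompanies it is narrower: it concerns stability and the ReLU, and it rests on the exact simulation of saturated linear systems~\cite{bbkt}. This leaves a natural question. \emph{For which semialgebraic activation functions can the gain itself be computed, and does it help to know that the loop is stable?}

For continuous activation functions with rational data and unconstrained disturbances, the gain can be computed if and only if the activation function is a polynomial, and knowing that the loop is stable does not help. The dividing line is the one for universal approximation by networks with one hidden layer~\cite{leshno}. In particular, it cannot be avoided by making the activation function smooth, bounded or monotone.

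The difficulty is that a network with a general activation function cannot be expected to execute a program exactly. We therefore let the \emph{disturbance} spell out a computation, at an arbitrarily small amplitude. The network only checks it, and is built so that the disturbance gains nothing from an incorrect computation.

The closest earlier results concern stability and reachability. Stability is undecidable for saturated and ReLU systems \cite{bbkt,korda}, for ReLU flows~\cite{baeumer} and for polynomial vector fields \cite{korda26,shevchenko}. These results do not address loops that are known to be stable. Reachability in ReLU control loops is undecidable~\cite{schilling}, and \cite{bournez} studies the computational power and verification of iterated narrow networks, including general activation functions. Our accounting of rewards and penalties is related to the accumulated output of~\cite{korda26} and to the coordinates that measure violations in~\cite{baeumer}. Multiplication by finite differences is a standard device of approximation theory~\cite{pinkus}, and our positive result uses the zeroness test for polynomial automata~\cite{benedikt}. We know of no earlier undecidability result for the gain of stable loops. Under Assumption~\ref{as:rho} below, the contributions are the following:
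\begin{itemize}
\item An exact algorithm for the gain when the activation function is a polynomial (Theorem~\ref{thm:poly}).
\item For every non-polynomial activation function, a proof that the gain of deadbeat loops with a linear plant cannot be approximated within any constant factor (Theorem~\ref{thm:gap}). Sum-of-squares bounds can therefore be arbitrarily conservative at all degrees simultaneously.
\item For loops with finite memory, an approximation scheme (Theorem~\ref{thm:approx}) and, for every non-polynomial activation function, undecidability of an exact bound (Theorem~\ref{thm:fir}). The same contrast is known for the joint spectral radius~\cite{bt}.
\end{itemize}

\section{Problem setting}
As in \cite[Section 4]{korda}, we study the loop
\begin{equation}\label{eq:loop}
x^+=f(x,\bs\psi(x),w),\qquad y=f_y(x),
\end{equation}
where $f$ and $f_y$ are polynomial maps and
\[
\bs\psi(x)=W_L\,\rho(\cdots\rho(W_1x+b_1)\cdots)+b_L
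\]
is a network whose activation function $\rho$ acts componentwise. The disturbance $w$ ranges over all of $\Rb^{n_w}$. We assume $f(0,\bs\psi(0),0)=0$ and $f_y(0)=0$. The plant is \emph{linear} if the loop reads
\begin{equation}\label{eq:lin}
x^+=Ax+B\bs\psi(x)+B_ww,\qquad y=Cx .
\end{equation}
The $\ell_2$ gain is
\[
\Gamma=\inf\Big\{\alpha\ge0 \;\Big|\; \sum_{k}\|y_k\|^2\le\alpha^2\sum_{k}\|w_k\|^2\ \text{ for all } w\in\ell_2,\ x_0=0\Big\}\in[0,\infty],
\]
where $\|\cdot\|$ is the Euclidean norm. By causality it suffices to consider finitely supported disturbances.

The function $\rho$ is fixed. The input of an algorithm consists of the coefficients of $f$ and $f_y$ and of the weights and biases, all of which are rational.

\begin{assumption}\label{as:rho}
The function $\rho:\Rb\to\Rb$ is continuous, and its graph is described by a Boolean combination of polynomial inequalities with rational coefficients. If $\rho$ is piecewise affine, then its pieces have rational coefficients.
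\end{assumption}

\begin{example}
The assumption holds for the ReLU, the leaky ReLU with a rational slope, the saturation, $s^2$, $\max(s,0)^2$, $s/(1+|s|)$ and $s/\sqrt{1+s^2}$.
\end{example}

\begin{definition}
A loop is \emph{deadbeat} if there is $\nu$ such that $x_\nu=0$ for all $x_0$ when $w=0$. It has \emph{memory} $\nu$ if, for every disturbance, $x_\nu$ is independent of $x_0$.
\end{definition}

A loop with finite memory is deadbeat, and a deadbeat loop is globally asymptotically stable by continuity. If $\rho$ is globally Lipschitz, a deadbeat loop of the form~(\ref{eq:lin}) is also globally exponentially stable and has finite gain.

We use two standard facts from real algebraic geometry~\cite{bpr}. First, first-order sentences over $\Rb$ with rational coefficients are decidable, and a number defined by such a formula is algebraic and can be computed exactly (Tarski--Seidenberg). Second, a semialgebraic function of one variable is $C^\infty$ outside a finite set and has convergent Puiseux expansions at $\pm\infty$.

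\section{Polynomial activation functions}
We begin with the positive result. The point is that a finite gain hides all polynomial nonlinearities from the output.

\begin{theorem}\label{thm:poly}
Let $\rho$ be a polynomial satisfying Assumption~\ref{as:rho}. The gain of~(\ref{eq:loop}) is either infinite or equal to the gain of its linearization at the origin. There is an algorithm that decides whether $\Gamma$ is finite and, if so, returns it as an algebraic number.
\end{theorem}
\begin{proof}
The loop is a polynomial system $x^+=F(x,w)$ with real algebraic coefficients. Let $\tilde x^+=\tilde A\tilde x+\tilde Bw$, $\tilde y=\tilde C\tilde x$ be its linearization. From $x_0=0$, the output $y_k$ is a polynomial in $(w_0,\dots,w_{k-1})$. If $\Gamma<\infty$, this polynomial is bounded in norm by $\Gamma\|(w_0,\dots,w_{k-1})\|$, so it is linear. By the chain rule it then equals $\tilde y_k$.

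Hence $\Gamma=\infty$ unless $y=\tilde y$ for all disturbances. In the latter case $\Gamma$ is the supremum of $\|\tilde C(zI-\tilde A)^{-1}\tilde B\|$ over the complex $z$ with $|z|>1$ outside the spectrum of $\tilde A$. This supremum can be computed by Tarski--Seidenberg.

To test whether $y=\tilde y$ we follow~\cite{benedikt}. Write the joint system as $X^+=G(X,w)$ with $X=(x,\tilde x)$. Let $I_0$ be the ideal generated by the components of $f_y(x)-\tilde C\tilde x$. Let $I_{k+1}$ be generated by $I_k$ and the coefficients, with respect to $w$, of $h(G(X,w))$ for the generators $h$ of $I_k$. By induction, the real zero set of $I_k$ consists of the states from which $y$ and $\tilde y$ agree at times $0,\dots,k$ for all disturbances. By Hilbert's basis theorem $I_{k+1}=I_k$ for some $k$, which is found using Gr\"obner bases. The zero set of this $I_k$ is invariant. Therefore $y=\tilde y$ for all disturbances if and only if the generators of $I_k$ vanish at $X=0$.
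\end{proof}

\section{Non-polynomial activation functions}
Throughout this section $\rho$ satisfies Assumption~\ref{as:rho} and is not a polynomial.

\subsection{Maps that a loop can evaluate}
Call a map \emph{elementary} if it has the form $x\mapsto Ax+B\rho(Wx+b)+c$ with rational data and vanishes at the origin. A possibly irrational constant $\rho(b)$ is available through a zero row of $W$. Let $\Cc$ be the class of finite compositions of elementary maps. It contains the rational linear maps and is closed under composition, stacking and rational linear combinations.

\begin{lemma}\label{lem:real}
Consider a system $x^+=F(x,w)$, $y=Cx$ with $F\in\Cc$ and $C$ rational. From a representation of $F$ one can construct a loop~(\ref{eq:lin}) with one hidden layer and the same gain. If the system is deadbeat or has finite memory, the same is true of the loop. The size of the loop and its constant $\nu$ depend only on the size of the representation and on the constant $\nu$ of the system.
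\end{lemma}
\begin{proof}
Write $F=F_\ell\circ\dots\circ F_1$ with elementary $F_i$. Take the state $(x^0,\dots,x^\ell)$ with
\[
(x^0)^+=(x^\ell,w),\qquad (x^i)^+=F_i(x^{i-1})\quad(1\le i\le\ell),\qquad y=Cx^\ell .
\]
The nonlinear terms together form one hidden layer. We have $x^\ell_{k+\ell+1}=F(x^\ell_k,w_k)$, and a zero initial state gives $x^\ell_0=\dots=x^\ell_\ell=0$. The loop thus runs $\ell+1$ interleaved copies of the system with independent disturbances, so the gain is unchanged. For $k>i$ the block $x^i_k$ is a function of $(x^\ell_{k-i-1},w_{k-i-1})$ that vanishes at zero. This gives the remaining claims.
\end{proof}

\begin{lemma}\label{lem:gates}
Let $\mathbf X$ be a bounded set.
\begin{enumerate}
\item There is a bounded function $\sigma:\Rb\to\Rb$ in $\Cc$ that is $C^\infty$ near zero and has $\sigma'(0)=1$.
\item Suppose $\rho$ is piecewise affine. Every map that is built from rational affine maps, $\max$ and $\min$, and vanishes at the origin, agrees on $\mathbf X$ with a map in $\Cc$.
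\item Suppose $\rho$ is not piecewise affine. Let $h_1,\dots,h_j$ be scalar functions in $\Cc$, let $c_2,\dots,c_j$ be rational and let $\epsilon>0$. There is $h\in\Cc$ such that, on $\mathbf X$,
\[
h(x)=\vartheta(x)\,h_1(x)\prod_{i=2}^j\big(c_i+h_i(x)\big)\qquad\text{with }\vartheta(x)\in[1,1+\epsilon].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. By the Puiseux expansions, some derivative $\rho^{(k)}$, $k\ge1$, tends to zero at $\pm\infty$. So does the finite difference
\[
\phi(s)=\sum_{i=0}^k(-1)^{k-i}\binom ki\rho(s+i),
\]
which is therefore bounded. Suppose $\phi\equiv0$. Then $\rho$ agrees on $\Zb$ with a polynomial of degree less than $k$. Their difference is semialgebraic, so it vanishes for all large $s$, and then for all $s$ by the recurrence $\phi\equiv0$. This is excluded, so $\phi$ is not constant.

Choose a rational $b$ near which $\phi$ is smooth and $\kappa_1=\phi'(b)\neq0$, and put $\sigma_0(s)=\phi(b+s)-\phi(b)$. The number $\kappa_1$ is algebraic, so $1=\sum_{i\ge1}a_i\kappa_1^i$ for finitely many rational $a_i$. Take $\sigma=\sum_ia_i\sigma_0^{\circ i}$, where $\circ i$ denotes the $i$-th iterate.

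2. Let $b$ be a breakpoint, which is rational. For small rational $\lambda>0$, the function $\rho(b+\lambda s)+\rho(b-\lambda s)-2\rho(b)$ is a nonzero rational multiple of $|s|$ on any prescribed bounded interval. This gives $\max$ and $\min$. All intermediate quantities are rational at the origin, so their values there can be subtracted in one stage and restored in the next.

3. Choose a rational $b$ near which $\rho$ is smooth and $\rho''(b)\ne0$, and a rational $a$ with $a\rho''(b)$ slightly larger than one. Put
\[
\mu(s,t)=a\lambda^{-2}\big[\rho(b+\lambda s+\lambda t)-\rho(b+\lambda s)-\rho(b+\lambda t)+\rho(b)\big].
\]
On a bounded set and for small rational $\lambda>0$, the mean value theorem gives $\mu(s,t)=a\rho''(b')\,st$ with $b'$ close to $b$. Since $\mu(c,0)=0$, the map $(s,t)\mapsto\mu(c+s,t)$ is elementary for rational $c$. Apply such maps $j-1$ times.
\end{proof}

\subsection{Encoding a computation in the disturbance}
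By~\cite{minsky} there is a register machine with the following property: the set $\Hb$ of those $e\in\Nb$ for which it halts from the registers $(e,0,\dots,0)$ is recursively enumerable but undecidable. Each instruction either increments a register, or branches on whether a register is zero and decrements it if it is not.

We rewrite this machine so that it tests only equalities. A \emph{configuration} is a vector $\xi\in\Zb^m$ listing a flag $\xi_1$, an instruction label, the registers and a spare register. A \emph{rule} is a triple $(J,a,v)$ with $J\subset\{1,\dots,m\}$ and $a,v\in\Zb^m$. It applies to $\xi$ if $\xi_j=a_j$ for all $j\in J$, and it yields $\xi+v$. Several rules may apply to the same configuration.

Increments and zero branches are rules. The branch ``the register is positive, decrement it'' is replaced by the following routine, which uses two new labels.
\begin{enumerate}
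\item Move one unit from the register to the spare register, one or more times, and proceed only if the register is zero.
\item Move one unit back, any number of times, and proceed only if the spare register is zero. On proceeding, decrement the register.
\end{enumerate}
If the spare register starts at zero, the routine can be completed exactly when the register is positive, and its only effect on the registers is the decrement. Finally, every rule tests $\xi_1=0$, and one more rule sets $\xi_1=1$ at the halting label.

Let $\xi^e$ be the initial configuration and $\Rf_e\subset\Zb^m$ the set reachable from it. If $e\in\Hb$, some point of $\Rf_e$ has $\xi_1=1$. Otherwise $\xi_1=0$ on $\Rf_e$.

A \emph{signal} is a vector $z=(\tau,\beta,\zeta)\in\Rb\times\Rb\times\Rb^m=\Rb^d$. It represents the configuration $\zeta/\tau$ at the scale $\tau$. The coordinate $\beta$ is needed only in Section~\ref{sec:fir}. We write $\tau(z)$ and $\beta(z)$ for the first two coordinates and $g(z)=\zeta_1$ for the flag. A pair $(q,p)$ of consecutive signals is \emph{legal} if it has one of the following forms:
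\[
\begin{array}{lll}
\text{start:}& q=0,& p=(\tau,\beta,\tau\xi^e),\\
\text{rule }(J,a,v)\text{:}& q=(\tau,\beta,\zeta),\ \ \zeta_j=\tau a_j\ (j\in J),& p=(\tau,\beta,\zeta+\tau v),\\
\text{stop:}& q=(\tau,\beta,\zeta),\ \ \zeta_1=\tau,& p=0 .
\end{array}
\]
The set $\Mf_e$ of legal pairs is a union of $M$ rational linear subspaces of $\Rb^{2d}$, and only the first of them depends on $e$. Let $\Pi_1,\dots,\Pi_M$ be the orthogonal projectors onto their orthogonal complements. These are rational matrices, computable from $e$. The distance to $\Mf_e$ is
\[
\delta(q,p)=\min_i\|\Pi_i(q,p)\|\le\|(q,p)\| .
\]

If $e\in\Hb$, take a computation $\xi^{(1)}=\xi^e,\dots,\xi^{(T)}$ with $\xi^{(T)}_1=1$. For any $\beta$, put
\begin{equation}\label{eq:run}
z_k=(1,\beta,\xi^{(k)})\quad\text{for }1\le k\le T,\qquad z_k=0\quad\text{otherwise}.
\end{equation}
All consecutive pairs of this sequence, and of its scalar multiples, are legal. The flag is nonzero only at $k=T$.

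Let $\Delta(z)$ be the distance from $z$ to the set
\[
\Zf_e=\{(\tau,\beta,\tau\xi)\mid\tau,\beta\in\Rb,\ \xi\in\Rf_e\}.
\]
Then $\Delta(z)\le\|z\|$. If $e\notin\Hb$, the flag vanishes on $\Zf_e$, so $|g(z)|\le\Delta(z)$.

\begin{lemma}\label{lem:delta}
There is an integer $K_0\ge1$, independent of $e$, such that $\Delta(p)\le K_0\big(\Delta(q)+\delta(q,p)\big)$ for all $q,p\in\Rb^d$.
\end{lemma}
\begin{proof}
Since $\Delta$ is 1-Lipschitz, it suffices to bound $\Delta(p)$ by a constant times $\Delta(q)$ for legal pairs. For a start or a stop, $\Delta(p)=0$. Consider a rule $(J,a,v)$ with $q=(\tau,\beta,\zeta)$. Take any $z'=(\tau',\beta',\tau'\xi)$ with $\xi\in\Rf_e$, and put $\epsilon=\|q-z'\|$.

If the rule applies to $\xi$, then $(\tau',\beta',\tau'(\xi+v))$ lies in $\Zf_e$ and is within $(1+\|v\|)\epsilon$ of $p$. If it does not, then $|\xi_j-a_j|\ge1$ for some $j\in J$. Since $\zeta_j=\tau a_j$,
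\[
|\tau'|\le|\tau'\xi_j-\tau'a_j|\le|\tau'\xi_j-\zeta_j|+|a_j|\,|\tau-\tau'|\le(1+|a_j|)\epsilon .
\]
Hence $\|p-z'\|\le\epsilon+|\tau|\,\|v\|\le\big(1+(2+|a_j|)\|v\|\big)\epsilon$. Taking the infimum over $z'$ completes the proof.
\end{proof}

\subsection{The gain cannot be approximated}
\begin{theorem}\label{thm:gap}
Let $\rho$ satisfy Assumption~\ref{as:rho} and not be a polynomial, and let $\Lambda>1$. There is an algorithm that maps $e\in\Nb$ to a deadbeat loop~(\ref{eq:lin}) with one hidden layer such that
\[
\Gamma\le1\quad\text{if }e\notin\Hb,\qquad\qquad\Gamma\ge\Lambda\quad\text{if }e\in\Hb .
\]
The dimensions, the number of neurons and the constant $\nu$ do not depend on $e$. In particular, no algorithm approximates the gain of deadbeat loops~(\ref{eq:lin}) within a constant factor.
\end{theorem}
\begin{proof}
The loop will keep an account $E$, which is debited for illegal pairs and credited for the flag. A scalar switch $s$, set by the disturbance, either amplifies or erases the account. Erasing it in the middle of a computation carries a fee. All constants below are independent of $e$, so they can be built into the algorithm.

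\emph{Step 1: building blocks.} Let $\sigma_1$ be a rational multiple of $\sigma$ with $|\sigma_1|\le2$ and $\sigma_1(w^*)=1$ for some $w^*\in\Rb$. Choose integers $C_1$ and $\Lambda'$ with $|\sigma_1(w)|\le C_1|w|$ for all $w$ and $\Lambda'\ge\Lambda C_1|w^*|$. Put $N=1$ if $\rho$ is piecewise affine and $N=2M$ otherwise, and let $K=2(2K_0)^N$.

We claim that there are functions $P,R,Q,U,Y\in\Cc$ and constants $c,C_0>0$ such that, on the domain $|s|\le2$, $|t|\le1$, $\|q\|\le 1$, $\|p\|\le1$:
\begin{enumerate}
\item[(a)] $P(q,p)\ge\delta(q,p)^N$, and $P=0$ on $\Mf_e$;
\item[(b)] $\frac12|g(p)|^N\le R(p)\le|g(p)|^N$;
\item[(c)] $Q(s,p)\ge0$, $Q(1,p)=0$, and $Q(s,p)\ge\|p\|^N$ if $s\le\frac12$;
\item[(d)] $|U(s,t)|\le\frac12$, $tU(s,t)\ge0$, $U(s,0)=0$, and $|U(s,t)|\ge\min(K|t|,c)$ if $s\ge\frac12$;
\item[(e)] $|Y(s,t)|\le|s|$ if $t\le0$, and $Y(1,t)\ge\Lambda'$ if $t\ge c$;
\item[(f)] $P$, $R$ and $Q$ are at most $C_0\|(q,p)\|^N$.
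\end{enumerate}
If $\rho$ is piecewise affine, Lemma~\ref{lem:gates}(2) realizes on this domain
\begin{gather*}
P=\min_i\|\Pi_i(q,p)\|_1,\qquad R=|g(p)|,\qquad Q=\min(\|p\|_1,2|1-s|),\\
U=\max\big(-\tfrac{|s|}4,\min(Kt,\tfrac{|s|}4)\big),\qquad Y=8\Lambda'\min\big(|s|,\max(t,0)\big),
\end{gather*}
and (a)--(f) hold with $c=1/8$. Otherwise, Lemma~\ref{lem:gates}(3) realizes each of
\begin{gather*}
P=\prod_{i}\|\Pi_i(q,p)\|^2,\qquad R=\tfrac12g(p)^N,\qquad Q=4(1-s)^2\|p\|^N,\\
U=8Ks^2\,t\,(1-t^2/4)^j,\qquad Y=\tfrac12s(1+t)^{j'}
\end{gather*}
up to a variable factor in $[1,2]$. Indeed, these expressions involve only products, and sums of squares, in which relative errors are not amplified by cancellation. Choose $j$ so large that $|U|\le\frac12$. For $s\ge\frac12$ we have $|U|\ge2K|t|(1-t^2/4)^j$, which gives (d) for some $c>0$. Then choose $j'$ with $\frac12(1+c)^{j'}\ge\Lambda'$. This proves the claim.

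In both cases $P$ is a fixed map in $\Cc$ applied to the vectors $\Pi_i(q,p)$, which lie in a fixed bounded set. The input $e$ thus enters only through the matrix $\Pi_1$. Subtracting $U(0,t)$ from $U$ and $Y(0,t)$ from $Y$ changes nothing on the domain, so we may also assume $U(0,t)=Y(0,t)=0$ for all $t\in\Rb$.

\emph{Step 2: the system.} Let $w=(w^1,w^2)\in\Rb\times\Rb^d$, and put $s=\sigma_1(w^1)$ and $p=\epsilon\sigma(w^2)$, with $\sigma$ acting componentwise. Consider the system with state $(q,E,y)$ and output $y$,
\begin{equation}\label{eq:account}
\begin{aligned}
q^+&=p,\\
E^+&=U(s,E)+R(p)-KP(q,p)-2Q(s,p),\\
y^+&=Y(s,E)/C_1 .
\end{aligned}
\end{equation}
Since $\sigma$ is bounded, (f) lets us fix a rational $\epsilon>0$ such that
\[
\|p\|\le1,\qquad 2\|p\|^N\le c,\qquad R+KP+2Q\le\tfrac12
\]
for all $q,p$ in the range of $\epsilon\sigma$ and all $|s|\le2$. Trajectories from the origin then satisfy $|E|\le1$, so (a)--(f) apply along them. If $w=0$, any initial state gives $q=0$ after one step and $E=y=0$ after two. The system is therefore deadbeat, and by Lemma~\ref{lem:real} it remains to estimate its gain.

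\emph{Step 3: the case $e\notin\Hb$.} We show by induction that $E\le-\Delta(q)^N$ along every trajectory from the origin. Assume this at the current time. Then $U(s,E)\le0$, and we claim that
\begin{equation}\label{eq:debit}
|U(s,E)|+KP(q,p)+2Q(s,p)\ge2\Delta(p)^N .
\end{equation}
If $s\le\frac12$, this follows from (c) and $\Delta(p)\le\|p\|$. If $|U(s,E)|\ge c$, it follows from $c\ge2\|p\|^N$. In the remaining case (d) gives $|U(s,E)|\ge K\Delta(q)^N$. By (a) and Lemma~\ref{lem:delta}, the left side of~(\ref{eq:debit}) is then at least
\[
K\big(\Delta(q)^N+\delta(q,p)^N\big)\ge 2K_0^N\big(\Delta(q)+\delta(q,p)\big)^N\ge2\Delta(p)^N .
\]
This proves~(\ref{eq:debit}). Since $R(p)\le|g(p)|^N\le\Delta(p)^N$, we obtain $E^+\le-\Delta(p)^N$, completing the induction. In particular $E\le0$ at all times. By (e), $|y^+|\le|s|/C_1\le|w^1|$, so $\Gamma\le1$.

\emph{Step 4: the case $e\in\Hb$.} Keep $w^1=w^*$, so that $s=1$ and $Q=0$. The range of $\sigma$ contains a neighborhood of zero. We can therefore choose a finitely supported $w^2$ that makes $p$ follow a small positive multiple of the sequence~(\ref{eq:run}), and then $P=0$ throughout.

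The account stays at zero until the flag appears, when it becomes positive by (b). Afterwards $E^+=U(1,E)\ge\min(KE,c)$ with $K\ge2$, so $E\ge c$ from some time on. From then on $y^+\ge\Lambda'/C_1$, while $\|w\|=|w^*|$. Switching the disturbance off at a late time gives $\Gamma\ge\Lambda'/(C_1|w^*|)\ge\Lambda$.
\end{proof}

Theorems~\ref{thm:poly} and~\ref{thm:gap} together answer the question of the introduction.

\begin{corollary}
Let $\rho$ be any function satisfying Assumption~\ref{as:rho}. Whether a loop~(\ref{eq:loop}) has $\Gamma\le1$ is decidable if and only if $\rho$ is a polynomial. The same equivalence holds for the class of deadbeat loops with a linear plant and one hidden layer.
\end{corollary}

\begin{remark}[Finite versus infinite gain]
With a polynomial plant the gap can be made infinite. Take $\Lambda'\ge8$ and replace the last line of~(\ref{eq:account}) by $y^+=\frac14Y(s,E)\,y+\frac12w^3$, where $w^3$ is a new disturbance. In Lemma~\ref{lem:real} this adds one polynomial stage, and the loop remains deadbeat. If $e\notin\Hb$, then $|y^+|\le\frac12|y|+\frac12|w^3|$, so $\Gamma\le1$. If $e\in\Hb$, an impulse in $w^3$ at a late time makes $y$ grow exponentially while the disturbance energy grows linearly, so $\Gamma=\infty$.
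\end{remark}

\begin{remark}[Bounded disturbances]
Theorem~\ref{thm:poly} needs the disturbance to be unconstrained. If $w$ is confined to $[-2,2]^{n_w}$, the identity can replace $\sigma$ and $\sigma_1$ above. Part 3 of Lemma~\ref{lem:gates} holds for polynomials of degree at least two, so Theorem~\ref{thm:gap} then applies to these activation functions as well.
\end{remark}

\subsection{Consequences for semidefinite programming verification}
A \emph{storage function} for a bound $\alpha$ is a function $V\ge0$ with $V(0)=0$ and $V(x^+)-V(x)\le\alpha^2\|w\|^2-\|y\|^2$ for all $x$ and $w$. Its existence implies $\Gamma\le\alpha$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:gap}, there is a deadbeat loop~(\ref{eq:lin}) with $\Gamma\le1$ such that no bound $\alpha<\Lambda$ has a semialgebraic storage function, and no such bound is certified at any degree by the sum-of-squares programs of \cite[Section 4.1]{korda}.
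\end{corollary}
\begin{proof}
We may assume that $\Lambda$ is rational. Fix either the degree of the sum-of-squares program, or the Boolean form and the degrees of a description of the graph of $V$. The existence of a certificate for some $\alpha<\Lambda$ is then a first-order sentence, hence decidable. So the set of $e$ whose loop has such a certificate is recursively enumerable. It is contained in $\Nb\setminus\Hb$, which is not recursively enumerable. Hence some $e\notin\Hb$ has no certificate.
\end{proof}

\section{Loops with finite memory}\label{sec:fir}
The system~(\ref{eq:account}) remembers its past for as long as the disturbance sustains it. We now remove this last form of recurrence. If a loop has memory $\nu$ and we set $w_k=0$ for $k<0$, then its output from the origin is a fixed function of a sliding window, $y_k=\varphi(w_{k-\nu},\dots,w_{k-1})$ with $\varphi(0)=0$.

\subsection{The gain can be approximated}
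Let $\Gamma_h$ be the gain over disturbances supported on $\{0,\dots,h-1\}$.

\begin{theorem}\label{thm:approx}
Let $\rho$ satisfy Assumption~\ref{as:rho} and let~(\ref{eq:loop}) have memory $\nu\ge1$. For all $h\ge\nu$,
\[
\Gamma_h^2\le\Gamma^2\le\frac{h}{h-\nu+1}\,\Gamma_h^2 .
\]
Consequently, for loops with finite memory one can decide whether $\Gamma$ is finite and compute it to any relative precision.
\end{theorem}
\begin{proof}
The first inequality is clear. For $j\in\Zb$, the outputs $y_{j+\nu},\dots,y_{j+h}$ depend only on $w_j,\dots,w_{j+h-1}$. Setting all other disturbances to zero gives
\[
\sum_{k=j+\nu}^{j+h}\|y_k\|^2\le\Gamma_h^2\sum_{k=j}^{j+h-1}\|w_k\|^2 .
\]
Summing over $j$ gives the second inequality. Both $\nu$ and $\Gamma_h$ can be computed by Tarski--Seidenberg.
\end{proof}

\subsection{Checking an exact bound is undecidable}
A filter with finite memory cannot store the account $E$. We shall keep the account in the energy balance between input and output instead, using the next lemma. Put $D=8M$. For an integer $K_1$, define
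\begin{equation}\label{eq:L}
\begin{aligned}
L_e(q,p)={}&\beta(q)^2\tau(q)^{D-3}g(q)-\tau(q)^D-\tau(p)^D\\
&-K_1\|(q,p)\|^{6M}\prod_{i=1}^M\|\Pi_i(q,p)\|^2 .
\end{aligned}
\end{equation}
This is a homogeneous polynomial of degree $D$ whose coefficients are rational and bounded uniformly in $e$.

\begin{lemma}\label{lem:sum}
There are integers $K_1,K_2\ge1$, independent of $e$, with the following property. If $e\notin\Hb$, every finitely supported sequence $(z_k)_{k\in\Zb}$ in $\Rb^d$ satisfies
\begin{align}
\sum_kg(z_k)^2&\le K_2\sum_k\|(z_k,z_{k+1})\|\;\delta(z_k,z_{k+1}),\label{eq:sum1}\\
\sum_kL_e(z_k,z_{k+1})&\le0 .\label{eq:sum2}
\end{align}
If $e\in\Hb$, the sum in~(\ref{eq:sum2}) is positive for the sequence~(\ref{eq:run}) with $\beta$ large.
\end{lemma}
\begin{proof}
For the sequence~(\ref{eq:run}) the sum equals $\beta^2-2T$, which proves the last claim. Now let $e\notin\Hb$, and for $\xi\in\Rb^m$ put
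\[
\omega(\xi)=\min\big\{1,\ \min_{\xi'\in\Rf_e}\|\xi-\xi'\|_\infty\big\}.
\]
This function is 1-Lipschitz, vanishes at $\xi^e$ and equals one if $\xi_1=1$. Suppose a real vector $\xi$ passes the tests of a rule $(J,a,v)$. Any integer point at distance less than one from $\xi$ passes them too, so $\omega(\xi+v)\le\omega(\xi)$. Define
\[
V_1(z)=\tau^2\,\omega(\zeta/\tau),\qquad V_2(z)=\beta^2\tau^{D-2}\,\omega(\zeta/\tau),
\]
extended continuously by zero to $\tau=0$, and
\begin{align*}
\Phi_1(q,p)&=g(q)^2+V_1(p)-V_1(q),\\
\Phi_2(q,p)&=\beta(q)^2\tau(q)^{D-3}g(q)+V_2(p)-V_2(q).
\end{align*}
Both functions are nonpositive on $\Mf_e$. For a start, all terms vanish. For a rule, $g(q)=0$ and $V_i(p)\le V_i(q)$. For a stop, $V_i(p)=0$ and the first term equals $V_i(q)$.

For $\tau\ne0$, the derivative of $z\mapsto\zeta/\tau$ has norm at most $2\|z\|/\tau^2$. Hence the local Lipschitz constants of $V_1$ and $g^2$ are $O(\|z\|)$, and those of $V_2$ and $\beta^2\tau^{D-3}g$ are $O(|\tau|^{D-4}\|z\|^3)$, uniformly in $e$.

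Given $(q,p)$, put $r=\|(q,p)\|$, $\delta=\delta(q,p)$ and $\bar\tau=\max(|\tau(q)|,|\tau(p)|)$. A nearest legal pair is an orthogonal projection of $(q,p)$. On the segment joining the two pairs, the norm is therefore at most $r$ and both scales are at most $\bar\tau+\delta$ in absolute value. Integrating along this segment gives $\Phi_1\le K_2r\delta$. By Young's inequality and $\delta\le r$, it also gives
\begin{align*}
\Phi_2&\le C(\bar\tau+\delta)^{D-4}r^3\delta\le2^{-D}(\bar\tau+\delta)^D+C'(r^3\delta)^{D/4}\\
&\le\bar\tau^D+(C'+1)\,r^{6M}\delta^{2M},
\end{align*}
with $C,C'$ independent of $e$. Since $\delta^{2M}\le\prod_i\|\Pi_i(q,p)\|^2$, any $K_1\ge C'+1$ yields $L_e(q,p)\le V_2(q)-V_2(p)$. On summing along the sequence, the terms $V_1$ and $V_2$ telescope, which proves (\ref{eq:sum1}) and (\ref{eq:sum2}).
\end{proof}

When $\rho$ is not piecewise affine, we also need maps in $\Cc$ that are accurate to high order at the origin.

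\begin{lemma}\label{lem:jets}
Let $\rho$ satisfy Assumption~\ref{as:rho} and be neither a polynomial nor piecewise affine. There is $\kappa\ne0$ such that:
\begin{enumerate}
\item For each monomial $x^\alpha$ of degree $j\ge1$, some function in $\Cc$ equals $\kappa^{j-1}x^\alpha+O(\|x\|^{D+2})$ near the origin.
\item There are a bounded $S:\Rb\to\Rb$ in $\Cc$ and $c_1>0$ such that $S(s)=s+O(|s|^{D+1})$ near zero and $s^2-S(s)^2\ge c_1S(s)^{D+2}$ for all $s\in\Rb$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h\in\Cc$ be a function of one variable that is smooth near zero, and let $i\in\{1,2\}$. Solving a Vandermonde system gives rational $a_1,\dots,a_{D+1}$ with
\[
\sum_{l=1}^{D+1}a_lh(ls)=\frac{h^{(i)}(0)}{i!}s^i+O(|s|^{D+2}).
\]
Apply this with $i=2$ to $h(s)=\rho(b+s)-\rho(b)$, where $b$ is as in the proof of Lemma~\ref{lem:gates}(3). We obtain $\theta\in\Cc$ with $\theta(s)=\kappa s^2+O(|s|^{D+2})$ and $\kappa\neq0$. Then
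\[
\tfrac14\big(\theta(s+t)-\theta(s-t)\big)=\kappa st+O(\|(s,t)\|^{D+2}),
\]
and nesting this map proves part 1.

By part 1 there is $\chi\in\Cc$ with $\chi(s)=s-\kappa^Ds^{D+1}+O(|s|^{D+2})$. As $D$ is even, there is $a>0$ such that $|\chi(s)|<|s|$ for $0<|s|\le a$. The iterates of $\chi$ tend to zero uniformly on $[-a,a]$ by Dini's theorem.

Taking $i=1$ and $h=\sigma$ gives a bounded $S_0\in\Cc$ with $S_0(s)=s+O(|s|^{D+2})$. After replacing $S_0(s)$ by $\lambda S_0(s/\lambda)$ with a small rational $\lambda$, its range lies in $[-a,a]$. There is $s_0>0$ such that $|\chi(S_0(s))|<|s|$ for $0<|s|\le s_0$. Choose $l\ge1$ so large that $S=\chi^{\circ l}\circ S_0$ satisfies $|S|<s_0$ everywhere. Then $|S(s)|<|s|$ for all $s\ne0$, and
\[
S(s)=s-l\kappa^Ds^{D+1}+O(|s|^{D+2}).
\]
The ratio $S(s)^{D+2}/(s^2-S(s)^2)$ is continuous for $s\neq0$, has a finite limit at zero and tends to zero at infinity. It is therefore bounded, which proves part 2.
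\end{proof}

\begin{theorem}\label{thm:fir}
Let $\rho$ satisfy Assumption~\ref{as:rho} and not be a polynomial. There is an algorithm that maps $e\in\Nb$ to a loop~(\ref{eq:lin}) with one hidden layer and finite memory such that $\Gamma\le1$ if and only if $e\notin\Hb$. The dimensions, the number of neurons and the memory do not depend on $e$.
\end{theorem}
\begin{proof}
We construct a filter $y_k=\varphi(w_{k-1},w_k,w_{k+1})$ with $w_k\in\Rb^d$ and $\varphi\in\Cc$. Delayed by two steps, it is a system with finite memory, to which Lemma~\ref{lem:real} applies. All sequences below are finitely supported, all sums are over $k\in\Zb$, and $S$ acts componentwise.

\emph{Case 1: $\rho$ is piecewise affine.} Then $\sigma$ is the identity on some interval $[-a,a]$ with rational $a>0$. By Lemma~\ref{lem:gates}(2), the function $S=\max(-a,\min(\sigma,a))$ belongs to $\Cc$. It is bounded, it is the identity on $[-a,a]$, and $|S(s)|\le|s|$. Put
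\[
z_k=S(w_k),\qquad P_k=\min_i\|\Pi_i(z_k,z_{k+1})\|_1,\qquad t_k=P_{k-1}+P_k .
\]
Let $\hat z_k$ be obtained from $z_k$ by applying $s\mapsto s-\max(-t_k,\min(s,t_k))$ to each coordinate. The output is $y_k=(\hat z_k,\eta\,g(z_k))$, where $\eta>0$ is rational and $4dK_2\eta^2\le1$. The $z_k$ are bounded, so this filter is realized in $\Cc$ by Lemma~\ref{lem:gates}(2).

No coordinate of $z_k$ grows in absolute value. Looking at the largest one, we see that the energy lost at time $k$ satisfies
\[
\lambda_k:=\|z_k\|^2-\|\hat z_k\|^2\ge\|z_k\|_\infty\min(t_k,\|z_k\|_\infty).
\]
With $m_k=\max(\|z_k\|_\infty,\|z_{k+1}\|_\infty)$ it follows that
\[
\|(z_k,z_{k+1})\|\;\delta(z_k,z_{k+1})\le2d\,m_k\min(P_k,m_k)\le2d(\lambda_k+\lambda_{k+1}).
\]
If $e\notin\Hb$, then (\ref{eq:sum1}) gives $\eta^2\sum g(z_k)^2\le\sum\lambda_k$. Hence $\sum\|y_k\|^2\le\sum\|z_k\|^2\le\sum\|w_k\|^2$.

If $e\in\Hb$, let $w$ be a small nonzero multiple of~(\ref{eq:run}). Then $\hat z_k=z_k=w_k$ for all $k$, and the flag contributes positive energy. So $\Gamma>1$.

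\emph{Case 2: $\rho$ is not piecewise affine.} Take $S$ and $\kappa$ from Lemma~\ref{lem:jets} and put $z_k=S(w_k)$. For some $c_2>0$,
\begin{equation}\label{eq:loss}
\|w_k\|^2-\|z_k\|^2\ge c_2\|z_k\|^{D+2}.
\end{equation}
Write $Z_k=(z_{k-1},z_k,z_{k+1})$ and define
\[
G_e(Z_k)=\nabla_pL_e(z_{k-1},z_k)+\nabla_qL_e(z_k,z_{k+1}).
\]
This map is homogeneous of degree $D-1$, and Euler's identity gives
\[
\sum z_k^\top G_e(Z_k)=D\sum L_e(z_k,z_{k+1}).
\]
Replace each monomial of $G_e$ by the corresponding function from Lemma~\ref{lem:jets}(1). The result is a map $\hat G_e\in\Cc$ of fixed size, computable from $e$, with $\hat G_e(Z)=\kappa^{D-2}G_e(Z)+O(\|Z\|^{D+2})$. By continuity this estimate holds on the whole bounded set in which the $Z_k$ lie. It is uniform in $e$ because the coefficients of $G_e$ are uniformly bounded.

The output is $y_k=z_k+\eta\,\hat G_e(Z_k)$, with a rational $\eta\in(0,1]$. Expanding the square and using $2D-2\ge D+2$, we obtain
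\begin{equation}\label{eq:balance}
\Big|\sum\|y_k\|^2-\sum\|z_k\|^2-2\eta D\kappa^{D-2}\sum L_e(z_k,z_{k+1})\Big|\le C_2\,\eta\sum\|z_k\|^{D+2},
\end{equation}
where $C_2$ is independent of $e$ and $\eta$. Fix $\eta$ with $C_2\eta\le c_2$, and note that $\kappa^{D-2}>0$.

If $e\notin\Hb$, then (\ref{eq:sum2}), (\ref{eq:loss}) and (\ref{eq:balance}) give $\sum\|y_k\|^2\le\sum\|w_k\|^2$.

If $e\in\Hb$, let $w$ be $\epsilon$ times the sequence~(\ref{eq:run}) with $\beta^2>2T$. Then $z_k=w_k+O(\epsilon^{D+1})$, and (\ref{eq:balance}) gives
\[
\sum\|y_k\|^2-\sum\|w_k\|^2=2\eta D\kappa^{D-2}(\beta^2-2T)\,\epsilon^D+O(\epsilon^{D+2}).
\]
This is positive for small $\epsilon>0$, so $\Gamma>1$.
\end{proof}

\begin{remark}[Other activation functions]
When $\rho$ is not piecewise affine, the proofs of Theorems~\ref{thm:gap} and~\ref{thm:fir} use only three properties: $\rho$ is continuous, it is smooth and non-affine on some interval, and a function $\sigma$ as in Lemma~\ref{lem:gates}(1) exists. Both theorems therefore hold for $\tanh$ and $\arctan$, with $\sigma=\rho$, and for the logistic function, with $\sigma=4\rho-2$. They also hold for every smooth $\rho$ such that $\rho(s)-\max(s,0)$ is bounded, which includes softplus, GELU and SiLU. In that case $h(s)=\rho(s)+\rho(-s)-2\rho(0)$ satisfies $h(s)=|s|+O(1)$ and $h'(0)=0$, so one can take
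\[
\sigma(s)=s-h\big(\rho(s)-\rho(0)\big)+h\big(\rho(-s)-\rho(0)\big).
\]
\end{remark}

The sizes in Theorems~\ref{thm:gap} and~\ref{thm:fir} depend on $\rho$ and on the register machine, and in Theorem~\ref{thm:gap} also on $\Lambda$. We have not tried to make them small. It would be interesting to determine the smallest state dimension in which each result holds.

\begin{thebibliography}{99}
\bibitem{baeumer} B.~Baeumer and C.~Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.
\bibitem{benedikt} M.~Benedikt, T.~Duff, A.~Sharad, and J.~Worrell. Polynomial automata: zeroness and applications. In \emph{Logic in Computer Science (LICS)}, 2017.
\bibitem{bbkt} V.~D. Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \emph{Journal of Computer and System Sciences}, 62:442--462, 2001.
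\bibitem{bt} V.~D. Blondel and J.~N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems \& Control Letters}, 41:135--140, 2000.
\bibitem{bournez} O.~Bournez, J.~Cohen, and A.~Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
\bibitem{ebihara} Y.~Ebihara, H.~Waki, V.~Magron, N.~H.~A. Mai, D.~Peaucelle, and S.~Tarbouriech. $l_2$ induced norm analysis of discrete-time LTI systems for nonnegative input signals and its application to stability analysis of recurrent neural networks. arXiv:2011.12726, 2020.
\bibitem{korda} M.~Korda. Stability and performance verification of dynamical systems controlled by neural networks: algorithms and complexity. arXiv:2102.02273, 2021.
\bibitem{korda26} M.~Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.
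\bibitem{leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
\bibitem{minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.
\bibitem{schilling} C.~Schilling and M.~Zimmermann. The reachability problem for neural-network control systems. arXiv:2407.04988, 2024.
\bibitem{shevchenko} I.~O. Shevchenko, J.~Liu, and X.~Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.
\bibitem{noori} S.~Vahedi Noori, B.~Hu, G.~Dullerud, and P.~Seiler. Integral quadratic constraints for repeated ReLU. arXiv:2603.17137, 2026.
\end{thebibliography}

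\end{document}
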